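# How Robust Can Two Layers Be? A Sharp Threshold for Adversarial Training beyond the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Can adversarial training of a two-layer network avoid the curse of dimensionality when the attack is not Euclidean? Existing guarantees for arbitrary separated data either assume $\ell_2$ perturbations or need width exponential in the dimension. We show that the answer changes at one quarter of the distance between the classes. Below this radius, adversarial training from a Gaussian initialization reaches small robust loss with quasi-polynomial width and number of steps, in any norm whose Euclidean distortion is polynomial. Above it, there are $\ell_\infty$ instances on which every two-layer network needs exponentially large total weight to fit even 51% of the points robustly with unit margin. For $\ell_\infty$ attacks below the threshold, on $n\le d$ points in dimension $d$, a sparse initialization needs $d^{O(\log n)}$ steps, and no fixed kernel improves the order of this exponent. The upper bounds combine a halving argument with the calculus of bounds of Agarwala et al. (2021).

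## 1 Introduction

Adversarial training (Madry et al., 2018) alternates between perturbing the training points and taking a gradient step on the perturbed points. Suppose that points with different labels are at distance at least $\delta$, and that perturbations have size at most $\rho$. A perfectly robust classifier exists whenever $\rho<\delta/2$. It is much less clear whether training finds one with a network of reasonable size.

Gao et al. (2019) proved convergence for general perturbation sets, with width and running time exponential in the dimension $d$, and left open whether this can be avoided. Zhang et al. (2020) removed the exponential dependence for Euclidean balls. The most common attack, however, is bounded in $\ell_\infty$, the norm in which Yang et al. (2020) found image classes to be well separated. Enclosing each cube in a Euclidean ball loses a factor $\sqrt d$ in the radius, so the Euclidean theory does not cover this case.

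We approach the question through an idea from multitask learning. Agarwala et al. (2021) bound the cost of learning a function by replacing its power series coefficients with their absolute values. These bounds obey product and chain rules. As a result, a branch of a decision tree whose tests have a margin costs only exponentially in its *length*. We show that when $\rho<\delta/4$, branches of logarithmic length suffice for robust classification.

### 1.1 Our results

We scale the data and their perturbations to lie in the unit ball of the attack norm, and write $\gamma=\delta-4\rho$. For $\ell_\infty$ attacks and constant target loss, the results are as follows.

| Radius | Model | Bound |
|---|---|---|
| $\rho<\delta/4$ | Gaussian initialization | width and steps $d^{O(\log^2 n/\gamma)}$ |
| $\rho<\delta/4$ | sparse initialization | width and steps $(nd/\gamma)^{O(\log n)}$ |
| fixed $\rho>0$, $n\le d$ | any fixed kernel | norm $d^{\Omega(\log n)}$ is necessary |
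| $\rho=(\tfrac14+s)\delta$ | any two-layer network | path norm $\exp(\Omega((s^2n)^{1/4}))$ is necessary |

Both upper bounds extend to other norms (Theorem 1). The last row has $n=d$ and does not depend on the training algorithm (Theorem 2). Together they answer the question of Gao et al. for norm balls: $\delta/4$ is the radius up to which a quasi-polynomial guarantee can hold regardless of the norm.

The barrier depends on both the depth and the norm. Three layers suffice up to $\delta/2$. Two layers of quasi-polynomial path norm also suffice up to $\delta/2$ for every $\ell_p$ norm with $p<\infty$ (Proposition 1).

### 1.2 Related work

The closest results are those of Gao et al. (2019) and Zhang et al. (2020). The latter obtain width $\mathrm{poly}(d,(n/\epsilon)^{1/(\delta(\delta-2\rho))})$ for Euclidean attacks on the sphere. Applied to cubes through enclosing balls, this requires $\rho<\delta/(2\sqrt d)$ in the worst case, and the exponent becomes of order $d/\delta^2$. Li and Telgarsky (2023) treat test error for general perturbation sets, with bounds that depend on the norm of a reference predictor. Our reduction from training to online convex optimization follows these works. What is new is the bound on the norm of a robust predictor, and the proof that no such bound holds beyond $\delta/4$.

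Work on robust memorization constructs deep networks by hand (Yu et al., 2024; Egosi et al., 2025; Kim et al., 2025). Kim et al. show that $\ell_\infty$ robustness at $\rho>\delta/4$ can require $\min\{n-1,d\}$ first-layer units, at any depth. We prove an exponential lower bound in the same range for depth two. Dirksen et al. (2022) bound the margin with which random networks separate unions of Euclidean balls.

Two of our arguments have roots in complexity theory. The halving lemma adapts the elimination protocols of Aho et al. (1983) and Yannakakis (1991) to weighted sets and inexact tests. The exponential lower bound adapts the ODD-MAX-BIT argument of Beigel (1994) for low-degree polynomials. To apply it to networks, we use the radius in excess of $\delta/4$ to smooth the network.

## 2 Technical Overview

This section states the results informally and explains the ideas. The appendices contain formal statements and complete proofs.

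### 2.1 Robust classification via short branches

**Theorem 1.** (Informal) *If $\rho<\delta/4$, adversarial training of a two-layer ReLU network reaches loss $\epsilon$ with width and number of steps $\mathrm{poly}(d,R,1/\epsilon)$. For Gaussian initialization, $R=(2\kappa)^{O(\log^2n/\gamma)}$, where $\kappa$ is the Euclidean distortion of the norm. For sparse initialization, $R=(nd/\gamma)^{O(\log n)}$. The sparse initialization is independent of the data for $\ell_\infty$ and depends on the data for general norms.*

By duality, it suffices to find, for each distribution on the perturbed points, a cheap function that correlates with the label. If one label dominates, a constant works. Otherwise we take two heavy balls with opposite labels and a linear functional that separates their centers by $\delta$.

Half of all the centers lie on one side of the midpoint, and their balls extend at most $\rho$ past it. The heavy ball on the other side starts at least $\delta/2-\rho$ past the midpoint. When $\rho<\delta/4$, a test with a margin therefore keeps a heavy ball and discards half of the balls. After $O(\log n)$ tests, one label dominates. The product and chain rules bound the cost of this branch.

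### 2.2 Beyond one quarter

**Theorem 2.** (Informal) *For $\ell_\infty$ attacks with $\rho=(\frac14+s)\delta$, there are $n$ points in dimension $n$ such that any two-layer network fitting 51% of them robustly with unit margin has path norm $\exp(\Omega((s^2n)^{1/4}))$.*

Above $\delta/4$, a single cube can reach across the gap between two others. This lets us encode a decision list in which later points can imitate earlier ones. We show that the output of the network must keep doubling along the list.

The transition is narrow. With $\delta=1$ and $n=d$, the cost is quasi-polynomial at $\rho=\frac14-\frac1n$, and can be $\exp(\Omega(n^{1/8}))$ at $\rho=\frac14+n^{-1/4}$.

One more layer removes the barrier. With $\sigma$ the ReLU and $\rho<\delta/2$, the network
$$\sum_i y_i\,\sigma\Big(1-\frac1{\delta-2\rho}\sum_k\big[\sigma(x_k-x_{ik}-\rho)+\sigma(x_{ik}-x_k-\rho)\big]\Big)$$
has robust margin 1. Its $i$th outer unit equals 1 on the $i$th cube and vanishes on all cubes with the other label.

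### 2.3 Quasi-polynomial cost is necessary for kernels

**Theorem 3.** (Informal) *Fix $\rho>0$. For every kernel chosen before seeing the data, some 1-separated sample of $n\le d$ points needs norm $d^{\Omega(\log n)}$ for unit $\ell_\infty$-robust margin.*

The sample is a parity on $\log_2n$ unknown coordinates. The remaining coordinates hold a random background, which the attack perturbs so that no fixed kernel can locate the parity.

## 3 Conclusion and Future Work

Under $\ell_\infty$ attacks, two-layer networks can be trained at quasi-polynomial cost up to half of the radius that the data allow, and in the worst case no further.

Our guarantees concern training loss, and they count gradient steps without charging for the attack. Theorem 2 bounds the weights relative to the margin, and does not bound the width alone. Three questions remain open. Can the Gaussian exponent $\log^2n/\gamma$ be lowered to $\log n$? Can data-dependent features give polynomial size below the threshold? Does any family of norms have a threshold strictly between $\delta/4$ and $\delta/2$?

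## A Theoretical Results

Throughout, $c,C>0$ are absolute constants that may change between lines, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the attack norm, with unit ball $\mathcal B$.

**Definition 1.** Let $n\ge2$ and $0<\delta\le2$. A sample $(x_i,y_i)_{i\le n}$ with $y_i=\pm1$ is *$\delta$-separated* if $\|x_i-x_j\|\ge\delta$ whenever $y_i\ne y_j$. We write $B_i=\{x:\|x-x_i\|\le\rho\}$ and assume $B_i\subseteq\mathcal B$. A function $g$ has *robust margin 1 at $i$* if $y_ig\ge1$ on $B_i$.

A *witness set* is a nonempty finite set $V=-V$ of vectors of dual norm at most 1 such that, whenever $y_i\neq y_j$, some $v\in V$ has $\langle v,x_i-x_j\rangle\ge\delta$. Choosing a norming functional for each pair gives one with $|V|\le n^2$. For $\ell_\infty$, the $2d$ signed coordinate vectors form a witness set for every sample.

### A.1 Kernel bounds for adversarial training

Rescale the inputs so that $\kappa^{-1}|x|\le\|x\|\le|x|$. For $\ell_\infty$ we have $\kappa=\sqrt d$. By John's theorem, every norm has $\kappa\le\sqrt d$ after a linear change of variables. Vectors of dual norm at most 1 then have Euclidean norm at most 1.

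Put $\bar x=(x/\kappa,1)$, so that $1\le|\bar x|^2\le2$ on $\mathcal B$. The network has even width $m$ and ReLU activation $\sigma$:
$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\langle w_r,\bar x\rangle).$$
We draw $m/2$ weight vectors independently and use each twice, with fixed signs $a_r=1$ and $a_r=-1$. Thus $f_0=0$. We consider two distributions.

- **Gaussian:** $w\sim N(0,I_{d+1})$.
- **Sparse:** let $h=\lceil4\ln n\rceil$. Independently draw $v_1,\dots,v_h$ uniformly from a witness set $V$, standard Cauchy variables $\omega_1,\dots,\omega_h$, and $b$ uniformly from $[-2,2]$. Set $u=\sum_j\omega_jv_j/\|\omega\|_1$ and $w=(\kappa u,b)$.

In both cases, $\langle w,\bar x\rangle$ has density at most $1/2$.

The loss $\ell$ is convex and 1-Lipschitz, with $0\le\ell(t)\le e^{-t}$. The hinge and logistic losses qualify. At step $t$, an arbitrary adversary chooses points $x_{t,i}\in B_i$. The learner takes a gradient step of size $\eta$ in the weights $w_r$ on
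$$L_t=\frac1n\sum_i\ell\big(y_if_t(x_{t,i})\big),$$
using $\sigma'(0)=1$ and any subgradient of $\ell$. If the adversary maximizes the loss, then $L_t$ is the worst-case robust training loss.

Define
$$K_0(x,x')=\Pr_w[\langle w,\bar x\rangle\ge0,\ \langle w,\bar x'\rangle\ge0],\qquad K(x,x')=\langle\bar x,\bar x'\rangle K_0(x,x').$$
We write $\|\cdot\|_K$ for the norm in the reproducing kernel Hilbert space of $K$. Since $K-K_0$ is positive semidefinite, $\|g\|_K\le\|g\|_{K_0}$.

Let $c_{t,i}=y_i\ell'(y_if_t(x_{t,i}))\in[-1,1]$. We follow the network with the sequence
$$\phi_0=0,\qquad\phi_{t+1}=\phi_t-\frac\eta n\sum_ic_{t,i}K(x_{t,i},\cdot).$$

**Lemma 1.** *With probability at least $1-\beta$, for every adversary, every $t\le T$ and every $x\in\mathcal B$,*
$$|f_t(x)-\phi_t(x)|\le\zeta:=C(1+\eta T)^2\sqrt{(d+\log(1/\beta))/m}.$$

*Proof.* Intersections of two halfspaces in $\mathbb R^{d+1}$ have VC dimension $O(d)$. So with probability $1-\beta$, the fraction of initial weights in each such set is within $\Delta=C\sqrt{(d+\log(1/\beta))/m}$ of its probability.

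Over $T$ steps, each preactivation moves by at most $\tau=2\eta T/\sqrt m$. Call a unit *unstable at $x$* if its initial preactivation there has absolute value at most $\tau$. At every $x$, the fraction of unstable units is at most $\tau+\Delta$.

One step of training gives
$$f_{t+1}(x)-f_t(x)=-\frac\eta n\sum_ic_{t,i}\langle\bar x,\bar x_{t,i}\rangle\cdot\frac1m\sum_r\lambda_r\mathbf 1\{\langle w_r^{t},\bar x_{t,i}\rangle\ge0\},$$
where $\lambda_r\in[0,1]$ is a difference quotient of $\sigma$. If unit $r$ is stable at both $x$ and $x_{t,i}$, its term can be taken to be the product of its two initial activation indicators. The last average is therefore within $2\tau+3\Delta$ of $K_0(x,x_{t,i})$. Summing over the steps gives an error of at most $2\eta T(2\tau+3\Delta)$. ∎

**Lemma 2.** *Suppose $g^*$ has robust margin 1 at every $i$, and $\|g^*\|_K\le R$ with $R\ge1$. For $\epsilon\in(0,1)$, take*
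$$\eta=\epsilon/4,\qquad T=\lceil8R^2\epsilon^{-2}\ln^2(4/\epsilon)\rceil,\qquad m\ge CT^4(d+\log(1/\beta)).\tag{1}$$
*Then with probability at least $1-\beta$, for every adversary, $\frac1T\sum_{t<T}L_t\le\epsilon$.*

*Proof.* Let $g=\ln(4/\epsilon)g^*$. Its loss is at most $\epsilon/4$ on every $B_i$. Convexity and Lemma 1 give
$$L_t\le\frac\epsilon4+\zeta+\frac1n\sum_ic_{t,i}(\phi_t-g)(x_{t,i}).$$
Since $K(x,x)\le2$,
$$\|\phi_{t+1}-g\|_K^2\le\|\phi_t-g\|_K^2-\frac{2\eta}n\sum_ic_{t,i}(\phi_t-g)(x_{t,i})+2\eta^2.$$
Telescoping bounds the average loss by $\epsilon/4+\zeta+\|g\|_K^2/(2\eta T)+\eta$. By (1), each term is at most $\epsilon/4$. ∎

### A.2 The halving lemma

In Sections A.2–A.4, assume $\gamma=\delta-4\rho>0$, and let $\theta=(6n)^{-10}$.

**Definition 2.** For $v\in V$ and $a\in[-1,1]$, a *gate* is a function $G_{v,a}:\mathcal B\to[0,1]$ that is at least $1/2$ when $\langle v,x\rangle\ge a+\gamma/4$, and at most $\theta$ when $\langle v,x\rangle\le a-\gamma/4$.

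A gate does not remove a ball completely. We therefore count the surviving balls with a small power of their masses.

**Lemma 3.** *Fix one gate for each $(v,a)$. Let $\mu$ be a finitely supported positive measure on pairs $(i,x)$ with $x\in B_i$, of total mass $M_0>0$. Some product $g$ of at most $h=\lceil4\ln n\rceil$ gates satisfies*
$$\Big|\int y_i\,g(x)\,d\mu\Big|\ge\frac{M_0}{3(6n)^h}.$$

*Proof.* Start with $g=1$. Let $\mu_k$ be the integral of $g$ over the pairs with index $k$, and let $M=\sum_k\mu_k$. Define $\alpha\in(0,1)$ by $(6n)^\alpha=9/8$, and set
$$\Phi=\sum_k(\mu_k/M)^\alpha\in[1,n].$$

Stop if $|\sum_ky_k\mu_k|\ge M/3$. Otherwise each label has mass at least $M/3$, so there are $i,j$ with opposite labels and $\mu_i,\mu_j\ge M/(3n)$. Choose $v\in V$ with $\langle v,x_i-x_j\rangle\ge\delta$, and put
$$b=\langle v,x_i+x_j\rangle/2,\qquad S=\{k:\langle v,x_k\rangle\le b\}.$$
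After replacing $(i,j,v)$ by $(j,i,-v)$ if necessary, $S$ carries at least half of $\sum_k\mu_k^\alpha$.

Multiply $g$ by $G_{v,a}$, where $a=b+\delta/4\in[-1,1]$. On $B_i$,
$$\langle v,x\rangle\ge b+\delta/2-\rho=a+\gamma/4,$$
so the new total mass is at least $M/(6n)$. On $B_k$ with $k\in S$,
$$\langle v,x\rangle\le b+\rho=a-\gamma/4,$$
so $\mu_k$ is multiplied by at most $\theta$. No mass increases. Since $\theta^\alpha=(8/9)^{10}<1/3$, the new potential is at most
$$(6n)^\alpha\cdot\frac{1+\theta^\alpha}2\,\Phi\le\frac34\Phi.$$
The process stops after at most $\ln n/\ln(4/3)\le h$ steps. At that point $M\ge M_0(6n)^{-h}$. ∎

### A.3 The cost of a branch

We recall the calculus of Agarwala et al. (2021), which builds on Arora et al. (2019). For a polynomial written as $g(z)=\sum_\nu c_\nu\prod_{j=1}^{k_\nu}\langle u_{\nu,j},z\rangle$, define
$$\tilde g(y)=\sum_\nu|c_\nu|\Big(\prod_j|u_{\nu,j}|\Big)y^{k_\nu}.$$
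For a univariate polynomial $q$, the coefficients of $\tilde q$ are the absolute values of those of $q$. Expanding products gives $\widetilde{g_1g_2}\le\tilde g_1\tilde g_2$ and $\widetilde{q\circ g}\le\tilde q\circ\tilde g$ for $y\ge0$.

We also use a standard step polynomial (see Diakonikolas et al., 2010).

**Fact 1.** *For $\tau,\vartheta\in(0,1/2)$, there is a polynomial $q:[-1,1]\to[0,1]$ of degree $D\le C\log(1/\vartheta)/\tau$ with $q\le\vartheta$ on $[-1,-\tau]$ and $q\ge1/2$ on $[\tau,1]$. It satisfies $\tilde q(y)\le3(3y)^D$ for $y\ge1$.*

*Proof.* Apply Jackson's theorem, with error $1/8$, to the ramp that rises from $1/8$ to $7/8$ over $[-\tau,\tau]$. This gives a polynomial $p$ of degree $O(1/\tau)$ with values in $[0,1]$. Let $q(t)=\Pr[\mathrm{Bin}(k,p(t))\ge k/2]$ with $k=\lceil8\ln(1/\vartheta)\rceil$. Hoeffding's inequality gives the two bounds on $q$. The Chebyshev coefficients of $q$ have absolute value at most 2, and the $j$th Chebyshev polynomial has absolute coefficient sum at most $3^j$. This bounds $\tilde q$. ∎

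**Lemma 4.** *Consider Gaussian initialization, and let $z_0(x)=1/|\bar x|$. There are gates such that every product $g$ of at most $h$ of them satisfies*
$$\|z_0g\|_{K_0}\le(2\kappa)^{C\log^2n/\gamma}.$$

*Proof.* Let $z=\bar x/|\bar x|$, whose last coordinate is $z_0$. Then
$$K_0(x,x')=\frac14+\frac1{2\pi}\arcsin\langle z,z'\rangle=\sum_kb_k\langle z,z'\rangle^k,$$
where all $b_k\ge0$, and $b_k\ge ck^{-2}$ for odd $k$. The feature map $(\sqrt{b_k}\,z^{\otimes k})_k$ shows that a product of an odd number $k$ of forms $\langle u_j,z\rangle$ has norm at most $Ck\prod_j|u_j|$. Hence
$$\|F\|_{K_0}\le C\tilde F'(1)\quad\text{if every term of $F$ has odd degree in $z$.}\tag{2}$$

For given $(v,a)$, put
$$t(x)=\tfrac12z_0^2(\langle v,x\rangle-a)=\tfrac12z_0\,\langle(\kappa v,-a),z\rangle.$$
On $\mathcal B$ we have $|t|\le1$ and $z_0^2\ge1/2$. Take $q$ from Fact 1 with $\tau=\gamma/16$ and $\vartheta=\theta$, so that $D=O(\log n/\gamma)$. Then $G_{v,a}=q(t)$ is a gate, and all its terms have even degree in $z$.

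Since $\tilde t(1)\le\kappa$, the chain rule gives $\tilde G_{v,a}(1)\le3(3\kappa)^D$. The terms of $z_0g$ have odd degree at most $2Dh+1$. By the product rule and (2),
$$\|z_0g\|_{K_0}\le C(2Dh+1)\,3^h(3\kappa)^{Dh}.\qquad∎$$

For sparse initialization, we apply the product rule to Fourier coefficients.

**Lemma 5.** *For sparse initialization, there are gates such that every product $g$ of at most $h$ of them satisfies $\|g\|_{K_0}\le4(C|V|/\gamma^3)^h$.*

*Proof.* Fix smooth functions $\chi,\psi:\mathbb R\to[0,1]$, where $\chi=1$ on $[-1,1]$, $\chi=0$ outside $[-2,2]$, $\psi=0$ below $-1/4$, and $\psi=1$ above $1/4$. Let $G_{v,a}(x)=q(\langle v,x\rangle)$ with $q(t)=\chi(t)\psi((t-a)/\gamma)$. Write $q(t)=\int\hat q(\omega)e^{i\omega t}d\omega$. Three integrations by parts give
$$|\hat q(\omega)|\le C\gamma^{-3}(1+|\omega|)^{-3}.$$
The same bound holds for $\chi$. Padding with factors $\chi$, we may write $g(x)=\prod_{j=1}^hq_j(\langle v_j^*,x\rangle)$ on $\mathcal B$. Thus
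$$g(x)=\int\prod_j\hat q_j(\omega_j)\;e^{i\lambda\langle u,x\rangle}\,d\omega,\qquad\lambda=\|\omega\|_1,\quad u=\sum_j\omega_jv_j^*/\lambda.$$

For $|t|\le1$ and $b$ uniform on $[-2,2]$, direct integration gives $e^{i\lambda t}=\mathbb E_b[\Psi_\lambda(b)\mathbf 1\{t+b\ge0\}]$, where
$$\Psi_\lambda(b)=4i\lambda e^{-i\lambda b}\,\mathbf 1\{|b|\le1\}+4e^{-i\lambda}\,\mathbf 1\{b>1\}.$$
Therefore $g(x)=\mathbb E[H\,\mathbf 1\{\langle w,\bar x\rangle\ge0\}]$ under the sparse initialization, with
$$H=|V|^h\,\mathbf 1\{v_j=v_j^*\text{ for all }j\}\;\mathrm{Re}\Big(\Psi_\lambda(b)\prod_j\pi(1+\omega_j^2)\hat q_j(\omega_j)\Big).$$
Since $|\Psi_\lambda|\le4\prod_j(1+|\omega_j|)$, we have $|H|\le4(C|V|/\gamma^3)^h$. The activation indicators are a feature map for $K_0$, so $\|g\|_{K_0}\le\|H\|_{L^2}$. ∎

### A.4 Convergence below one quarter

**Theorem 4** (formal version of Theorem 1). *Let the sample be $\delta$-separated, with $\gamma=\delta-4\rho>0$. Set*
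$$R=(2\kappa)^{C\log^2n/\gamma}\quad\text{(Gaussian)},\qquad R=(2n|V|/\gamma)^{C\log n}\quad\text{(sparse)}.$$
*With the parameters in (1), with probability at least $1-\beta$, adversarial training satisfies $\frac1T\sum_{t<T}L_t\le\epsilon$ against every adversary.*

*Proof.* Let $\mathcal C$ be the closed convex hull of the functions $y_iK(x,\cdot)$ with $x\in B_i$. Consider a finite convex combination $F=\int y_iK(x,\cdot)\,d\mu$. For any $g$ in the Hilbert space, $\langle F,g\rangle_K=\int y_ig\,d\mu$.

In the sparse case, apply Lemma 3 to $\mu$ and use Lemma 5. In the Gaussian case, apply Lemma 3 to $z_0\mu$, whose mass is at least $1/\sqrt2$, and use Lemma 4. In both cases Cauchy–Schwarz gives $\|F\|_K\ge1/R$, after absorbing the factor $3\sqrt2(6n)^h$ into $R$.

The element $F^*$ of least norm in $\mathcal C$ therefore has $\|F^*\|_K\ge1/R$. It also satisfies $\langle F^*,F\rangle_K\ge\|F^*\|_K^2$ for every $F\in\mathcal C$. Hence $g^*=F^*/\|F^*\|_K^2$ has robust margin 1 at every $i$, and norm at most $R$. Lemma 2 completes the proof. ∎

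With the hinge loss, a maximizing adversary and $\epsilon=1/(2n)$, some iterate has margin at least $1/2$ on all of the balls.

### A.5 Finite $p$

The *path norm* of a network $f(x)=\sum_ra_r\sigma(\langle w_r,x\rangle+b_r)$ is
$$P(f)=\sum_r|a_r|(\|w_r\|_1+|b_r|).$$

**Proposition 1.** *Fix $1\le p<\infty$ and $\rho<\delta/2$. Every $\delta$-separated sample in $\ell_p$ has a two-layer ReLU network with robust margin 1 at every point and $P(f)\le(2d)^{O(\log n)}$. The implied constants depend on $p,\rho,\delta$.*

*Proof.* Let $a$ be the average of $(\rho/2)^p$ and $((\delta-\rho)/2)^p$, and set
$$t_i(x)=\tfrac12\big(a-2^{-p}\|x-x_i\|_p^p\big).$$
Then $|t_i|\le1/2$ on $\mathcal B$. For a constant $\tau\in(0,1/4]$, we have $t_i\ge2\tau$ on $B_i$ and $t_i\le-2\tau$ on the balls with the other label.

Each $t_i$ is a sum of $d$ bounded univariate Lipschitz functions on $[-1,1]$. Extend these periodically by reflection. By Jackson's theorem, $t_i$ is within $\tau$ of a real trigonometric sum $s_i$, with frequencies of size $O(d)$ and absolute coefficient sum $O(d^2)$.

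Take $q$ from Fact 1 with $\vartheta=1/(4n)$. The function $g=8\sum_iy_iq(s_i)$ has margin at least 2 on every ball. By the chain rule, its absolute Fourier coefficient sum is at most $8n\,\tilde q(O(d^2))=(2d)^{O(\log n)}$. Its frequencies satisfy $\|w\|_1=O(d\log n)$.

Piecewise linear interpolation approximates each $\cos(\langle w,x\rangle+b)$ arbitrarily well on $[-1,1]^d$, with path norm $O(1+\|w\|_1^2)$. Approximating $g$ to within 1 gives $f$. ∎

## B Lower Bounds

In this appendix the attack norm is $\ell_\infty$ and $\delta=1$.

### B.1 Lower bounds for every two-layer network

**Theorem 5** (formal version of Theorem 2). *Let $0<s<1/4$ and $\rho=1/4+s$. For an integer $L\ge1$, put $N=\lceil L^3/s^2\rceil$ and $n=d=2LN$. There is a 1-separated sample with balanced labels such that the following holds. If a two-layer network $f$, with any 1-Lipschitz activation satisfying $\sigma(0)=0$, has robust margin 1 at 51% or more of the points, then*
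$$P(f)\ge2^{L/200}/600,\qquad\text{where }L\ge(s^2n/4)^{1/4}.$$

*Proof.* **The sample.** Divide the coordinates into $2L$ ordered blocks of size $N$. For the $k$th coordinate of block $t$, define a point with label $(-1)^t$. It equals $1/2$ at that coordinate, $-1/2$ throughout all later blocks, and 0 elsewhere. Points from different blocks are at distance 1.

Call a coordinate *good* if $f$ has robust margin 1 at its point. Group the blocks into $L$ consecutive pairs. A pair is *useful* if both blocks have at least $N'=\lceil N/100\rceil$ good coordinates. At least $L/100$ pairs are useful, since otherwise the fraction of good coordinates would be below $0.01+0.99\cdot0.505<0.51$.

For $u\in\{\pm1/4\}^d$, call a coordinate *on* if it is positive and *off* otherwise. Let $F(u)=\mathbb Ef(u+\xi)$, with $\xi$ uniform on $[-s,s]^d$. Suppose a good coordinate of block $t$ is on and all later blocks are off. Then $u+\xi$ always lies in the cube of that coordinate's point, so
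$$(-1)^tF(u)\ge1.\tag{3}$$

**A Fourier expansion.** Reflecting the restriction of $\sigma$ to $[-B,B]$ gives a $4B$-periodic, 1-Lipschitz function bounded by $B$. By Parseval's identity for its derivative and Cauchy–Schwarz, its absolute Fourier coefficients sum to at most $B+2B/\sqrt3\le3B$. Apply this to each unit, with $B=\|w_r\|_1+|b_r|$. On $[-1,1]^d$ we obtain
$$f(x)=\sum_wc_we^{i\langle w,x\rangle},\qquad W:=\sum_w|c_w|\le3P(f).$$
In particular $|F|\le W$, and $W\ge1$. This proves the theorem when $L<200$. Otherwise let $J=\lfloor L/200\rfloor$, and suppose for a contradiction that $W\le2^J/100$.

**Doubling.** Suppose block $t$ has at least $N'$ good coordinates, $u$ is off from block $t$ onward, and $M:=-(-1)^tF(u)\ge1$. We claim that some $u'$, differing from $u$ only in block $t$, has $|F(u')|\ge2M$.

Choose $N'$ good coordinates in the block, and turn each on independently with probability $p$. Let $G(p)$ be the expectation of $-(-1)^tF$. By (3),
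$$G(0)=M,\qquad G(1/N')\le(1-1/N')^{N'}M\le M/e.$$

The contribution of frequency $w$ to $G(p)$ is a constant of modulus at most $|c_w|$, multiplied by
$$\prod_k\big(1-p+pe^{iw_k/2}\big)\frac{\sin(sw_k)}{sw_k},$$
where $k$ ranges over the chosen coordinates. Let $Q=\sum_k\min(w_k^2,16)$. For $p\in[0,1]$, the affine factors have modulus at most 1, and the moduli of their slopes sum to at most $\sqrt{N'Q}/2$. Since $|\sin y/y|\le e^{-\min(y^2,1)/6}$ and $s\le1/4$, the other factors have product at most $e^{-s^2Q/6}$ in modulus. Therefore
$$|G^{(J)}(p)|\le W\sup_{Q\ge0}\,(N'Q/4)^{J/2}e^{-s^2Q/6}\le W(N'J/s^2)^{J/2}.$$

Put $p_0=20J^2/N'$, which lies in $[1/N',1]$. Let $\Pi$ be the Taylor polynomial of $G$ at 0 of degree $J-1$. Since $s\sqrt{N'}\ge L^{3/2}/10$, on $[0,p_0]$ we have
$$|G-\Pi|\le W\Big(\frac{20eJ^{3/2}}{s\sqrt{N'}}\Big)^J\le W2^{-J}\le\frac M{100}.$$
Thus $\Pi(0)-\Pi(1/N')\ge M/2$. The mean value theorem and Markov's polynomial inequality on $[0,p_0]$ give
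$$\frac{MN'}2\le\max|\Pi'|\le\frac{2J^2}{p_0}\max|\Pi|=\frac{N'}{10}\max|\Pi|.$$
So $|G(p)|\ge2M$ for some $p$. Up to sign, $G(p)$ is an average of values $F(u')$, which proves the claim.

**Iteration.** Start with all coordinates off, and turn on one good coordinate in the first useful pair. This gives $|F(u)|\ge1$. Each later useful pair contains a block whose label is opposite to the sign of the current value $F(u)$. The claim then doubles $|F(u)|$ and leaves all later pairs off. It follows that $W\ge2^{L/100-1}>2^J/100$, a contradiction. Hence $3P(f)\ge W>2^J/100\ge2^{L/200}/200$. ∎

If $f$ has worst-case robust hinge or logistic loss at most $1/5$, then $2f$ satisfies the hypothesis of Theorem 5. The iterates in Section A.1 have path norm at most $\sqrt{2m}\max_r|w_r^0|+2\eta T$. To reach this loss on the sample above, the width, the initial weights or $\eta T$ must therefore be exponential in $L$.

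### B.2 Lower bounds for every kernel

**Theorem 6** (formal version of Theorem 3). *Let $0<\rho\le1/4$, $1\le k\le d$ and $n=2^k$. For every positive semidefinite kernel $K$ on $[-1,1]^d$ with $K(x,x)\le1$, there is a 1-separated sample of size $n$ such that every $g$ in its Hilbert space satisfies*
$$\frac1n\sum_i\inf_{x\in B_i}y_ig(x)\le\|g\|_K\Big(\frac{Ck}{\rho^3d}\Big)^{k/2}.$$

*Proof.* Let $J=\lceil1/\rho\rceil$, and give the grid $\Gamma=\{-\frac12+\frac jJ:0\le j\le J\}$ the uniform probability measure. Let $\Pi_0$ be the projection onto constants in $L^2(\Gamma)$, and let $\Pi_1=I-\Pi_0$.

Let $A$ be the transition operator that moves to each neighboring grid point with probability $1/4$ and otherwise stays. Its eigenvalues are $\cos^2(\pi j/(2J+2))$ for $0\le j\le J$. Also define the functional $Dg=(g(\frac12)-g(-\frac12))/2$. For some $\lambda\in(0,1)$ with $1-\lambda\ge c\rho^2$, we have
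$$A^2\preceq\Pi_0+\lambda\Pi_1,\qquad D^*D\preceq J\,\Pi_1.\tag{4}$$

Partition the coordinates into $k$ blocks, each of size at least $d/(2k)$. Form $S$ by choosing one uniformly random coordinate from each block, and draw $b$ uniformly from $\Gamma^{[d]\setminus S}$. The sample consists of the $2^k$ points that equal $b$ outside $S$ and $\pm1/2$ on $S$. The label is the product of the signs on $S$. This sample is 1-separated.

Define
$$\Lambda g=\big(D^{\otimes S}\otimes A^{\otimes([d]\setminus S)}g\big)(b).$$
One step of $A$ moves a coordinate by at most $\rho$. So $\Lambda g$ is the expectation of $y_ig(x)$ for a uniform index $i$ and a random $x\in B_i$. It is therefore at least the left side of the claimed inequality.

Any $g$ on $\Gamma^d$ has an orthogonal decomposition $g=\sum_{U\subseteq[d]}g_U$, where $g_U$ is obtained by applying $\Pi_1$ in the coordinates of $U$ and $\Pi_0$ elsewhere. Let $u_j$ be the number of coordinates of $U$ in block $j$. Tensoring (4) gives
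$$\mathbb E_{S,b}(\Lambda g)^2\le\sum_U\|g_U\|_{L^2}^2\prod_{j=1}^k\frac{2kJ}d\,u_j\lambda^{u_j-1}\le\Big(\frac{Ck}{\rho^3d}\Big)^k\|g\|_{L^2}^2,$$
where we used $u\lambda^{u-1}\le1/(1-\lambda)$.

Apply this to each member of an orthonormal basis of the span of $\{K(x,\cdot):x\in\Gamma^d\}$, and sum. The squared $L^2$ norms sum to $\mathbb E_xK(x,x)\le1$. Hence the squared norm of $\Lambda$, as a functional on the Hilbert space of $K$, has expectation at most $(Ck/(\rho^3d))^k$. Some choice of $(S,b)$ satisfies this bound. ∎

For fixed $\rho<1/4$ and $n\le d$, Theorem 6 shows that unit robust margin can require norm $d^{\Omega(\log n)}$ as $d\to\infty$. The sparse kernel in Theorem 4 achieves $d^{O(\log n)}$ on every 1-separated sample. Its exponent is therefore optimal, up to a constant, among kernels that do not depend on the data.
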